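# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR EXCHANGEABLY WEIGHTED BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Præstgaard and Wellner on the exchangeably weighted bootstrap. Under their conditions on the weights, the bootstrapped empirical process indexed by a Donsker class satisfies the central limit theorem in probability, and almost surely if the envelope is square integrable. The proof rests on two elementary inequalities, obtained by pairing the weights and by splitting a doubled sample at random. It uses no Poissonization, truncation or conditional multiplier theorem, and no measurability condition on the class.

*AMS subject classifications.* Primary 60F17, 62E20; secondary 60B12.

*Key words and phrases.* Bootstrap, exchangeability, empirical process, Rademacher average.

## 1. Introduction

This note is concerned with the proof that the bootstrap with exchangeable weights is consistent for general empirical processes. Let $X_1,X_2,\dots$ be iid with law $P$, and write
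$$\mathbb P_n=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad \mathbb X_n=\sqrt n(\mathbb P_n-P).$$
A class $\mathcal F\subset L_2(P)$ is $P$-Donsker, written $\mathcal F\in\mathrm{CLT}(P)$, if $\mathbb X_n\Rightarrow G_P$ in $l^\infty(\mathcal F)$. Here $G_P$ is a $P$-Brownian bridge whose paths are bounded and uniformly continuous for $\rho_P(f,g)=(\operatorname{Var}_P(f-g))^{1/2}$.

Efron's (1979) bootstrap reweights the atoms of $\mathbb P_n$ by a multinomial vector. Giné and Zinn (1990) proved, under measurability conditions, that it reproduces the limit $G_P$ almost surely exactly when $\mathcal F$ is Donsker with square integrable envelope. Mason and Newton (1992) studied other exchangeable weights by means of rank statistics. Præstgaard and Wellner (1993), cited below as PW, extended the sufficiency half of the Giné–Zinn theorem to a large class of such weights.

The hard part of their theorem is almost sure asymptotic equicontinuity. PW apply a multiplier inequality, Hoeffding's comparison of sampling with and without replacement, Poissonization, and the multiplier inequality again with Poisson moment bounds. A reverse martingale argument then reduces the problem to an almost sure bound of Ledoux, Talagrand and Zinn, which they quote. That bound has a substantial proof of its own, by truncation together with martingale or isoperimetric estimates [Ledoux and Talagrand (1988; 1991, Chapter 10)]. For the marginals PW quote Hájek's (1961) rank central limit theorem. The shortest treatment known to us, van der Vaart and Wellner (1996, Theorem 3.6.13), reorganizes this argument but keeps its ingredients.

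Our proof has three lemmas, each proved in full.

1. Pairing the coordinates of a centered exchangeable vector produces independent signs directly (Lemma 4.1). This removes the comparison of sampling schemes, the Poissonization and the second multiplier inequality.
2. A supporting linear functional and the inequality $\cosh u\le e^{u^2/2}$ control the upper deviations of a Rademacher average (Lemma 4.2). One summation then gives the Ledoux–Talagrand–Zinn bound in the form that is needed.
3. Sorting couples the data to an independent sample and gives the marginals (Lemma 4.3).

From PW we keep the $L_{2,1}$ computation, the estimate of the largest weight and the use of a reverse martingale. Other debts are recorded next to each lemma. The facts quoted without proof are listed at the start of Section 4. None of them involves weights or a conditional central limit theorem.

The $X_j$ are the coordinates of $(\mathbf X,\mathcal X,P)^{\mathbb N}$, and all other random variables live on independent factors. A superscript $\omega$ means that the data are fixed. A star denotes a measurable cover or an outer expectation, and $F=(\sup_{f\in\mathcal F}|f|)^*$. The $\varepsilon_j$ are independent symmetric signs. We set $Z_j=\delta_{X_j}-P$ and
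$$\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|,\qquad \|z\|_\delta=\sup\{|z(f)-z(g)|:\rho_P(f,g)<\delta\}.$$

## 2. Main results

We state the results here and prove them in Section 5. Put $\|Y\|_{2,1}=\int_0^\infty\sqrt{\Pr(|Y|>t)}\,dt$. Minkowski's inequality, applied to $|Y|=\int_0^\infty 1_{\{|Y|>t\}}\,dt$, gives $\|Y\|_2\le\|Y\|_{2,1}$. The conditions of PW on a triangular array $\mathbf W=(W_{nj})$ are as follows.

- **A1.** $(W_{n1},\dots,W_{nn})$ is exchangeable for each $n$.
- **A2.** $W_{nj}\ge0$ and $\sum_jW_{nj}=n$.
- **A3.** $\sup_n\|W_{n1}\|_{2,1}<\infty$.
- **A4.** $\lim_{\lambda\to\infty}\limsup_n\sup_{t\ge\lambda}t^2\Pr(W_{n1}\ge t)=0$.
- **A5.** $n^{-1}\sum_j(W_{nj}-1)^2\to c^2$ in probability, where $c>0$.

With $\xi_{nj}=W_{nj}-1$, the bootstrapped empirical process is
$$\hat{\mathbb X}_n^\omega=\frac1{\sqrt n}\sum_{j=1}^n\xi_{nj}\delta_{X_j^\omega}=\frac1{\sqrt n}\sum_{j=1}^n\xi_{nj}Z_j^\omega. \tag{2.1}$$
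Let
$$d_n(\omega)=\sup_H|EH(\hat{\mathbb X}_n^\omega)-EH(cG_P)|,$$
where $H$ ranges over the 1-Lipschitz maps from $l^\infty(\mathcal F)$ to $[-1,1]$. This bounded Lipschitz distance metrizes convergence in distribution to $cG_P$ [van der Vaart and Wellner (1996), Section 1.12].

**THEOREM 2.1.** *Suppose that $\mathbf W$ satisfies A1–A5, that $\mathcal F\in\mathrm{CLT}(P)$ and that $PF^2<\infty$. Then $d_n^*\to0$ a.s. In particular,*
$$\hat{\mathbb X}_n^\omega\Rightarrow cG_P\quad\text{in }l^\infty(\mathcal F)\text{ for almost every }\omega.$$

**THEOREM 2.2.** *Suppose that $\mathbf W$ satisfies A1–A5 and that $\mathcal F\in\mathrm{CLT}(P)$. Then $d_n\to0$ in outer probability.*

These are Theorems 2.1 and 2.2 of PW without their measurability hypothesis $\mathcal F\in M(P)$.

**REMARK 2.1.** The proofs use only that the rows of $(\xi_{nj})$ are exchangeable, have sum zero and satisfy
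$$M\equiv\sup_n\|\xi_{n1}\|_{2,1}<\infty,\qquad \beta_n\equiv\frac{E\max_j|\xi_{nj}|}{\sqrt n}\to0,\qquad \frac1n\sum_j\xi_{nj}^2\to c^2\ \text{ in probability}. \tag{2.2}$$
In Theorem 2.1, moreover, there is a single set of probability one on which $d_n(\omega)\to0$ for every such array.

The earlier proofs pass through Efron's bootstrap with an arbitrary sample size. Here that result (Corollaries 2.1 and 2.2 of PW) is a consequence. Let $\hat{\mathbb P}_{m,n}$ be the empirical measure of $m$ iid draws from $\mathbb P_n^\omega$.

**COROLLARY 2.1.** *If $\mathcal F\in\mathrm{CLT}(P)$, then $\sqrt m(\hat{\mathbb P}_{m,n}-\mathbb P_n^\omega)\Rightarrow G_P$ in outer probability as $m\wedge n\to\infty$. If also $PF^2<\infty$, the convergence holds for almost every $\omega$.*

## 3. Examples

The examples illustrate the hypotheses and are not used in the proofs of the two theorems.

**EXAMPLE 3.1** (Weights satisfying A1–A5). Section 3 of PW shows that A1–A5 hold with $c=1$ for Efron's multinomial weights and for the Bayesian bootstrap of Rubin (1981). They also hold for the delete-$h$ jackknife when $h/n\to\alpha\in(0,1)$, with $c^2=\alpha/(1-\alpha)$.

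**EXAMPLE 3.2** (Efron's bootstrap with sample size $m$). Draw $m=m(n)\to\infty$ indices uniformly with replacement from $\{1,\dots,n\}$, and let $L_j$ count the occurrences of $j$. Put $\lambda=m/n$ and $\xi_{nj}=(L_j-\lambda)/\sqrt\lambda$. Then (2.1) equals $\sqrt m(\hat{\mathbb P}_{m,n}-\mathbb P_n^\omega)$. We check in Section 5 that (2.2) holds with $c=1$.

## 4. Tools and technical results

Besides elementary probability and the Hahn–Banach theorem in $\mathbb R^n$, we use three textbook facts.

**F1.** If $\mathcal F\in\mathrm{CLT}(P)$, then $(\mathcal F,\rho_P)$ is totally bounded, $E^*\|Z_1\|_{\mathcal F}<\infty$, and
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty} E^*\|\mathbb X_n\|_\delta=0.$$
See van der Vaart and Wellner (1996, Lemmas 2.3.9 and 2.3.11).

**F2.** Measurable covers satisfy $(S+T)^*\le S^*+T^*$ and $(aT)^*=aT^*$ a.s. for $S,T\ge0$ and constants $a\ge0$. If $\phi$ is a coordinate projection of a product probability space, then $(T\circ\phi)^*=T^*\circ\phi$ a.s. See van der Vaart and Wellner (1996, Section 1.2).

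**F3.** Let $\mathcal S_n$ be the $\sigma$-field of data events invariant under permutations of the first $n$ coordinates. Then $E(V\mid\mathcal S_n)\to EV$ a.s. for every integrable $V$. This is the reverse martingale theorem together with the Hewitt–Savage law; see Dudley (1989).

Our first lemma replaces exchangeable weights by independent signs. It starts from Hoeffding's (1963) device of writing a $U$-statistic as an average of sums over disjoint blocks. It ends with the computation behind the Pisier–Fernique multiplier inequality [Giné and Zinn (1984), Lemma 2.9; PW, Lemma 4.1]. For balanced $\pm1$ weights, Tolstikhin, Zhivotovskiy and Blanchard (2015) obtain the intermediate inequality (4.2), with a better constant, by a coupling.

**LEMMA 4.1.** *Let $\xi=(\xi_1,\dots,\xi_n)$, $n\ge2$, be exchangeable with $\sum_j\xi_j=0$ and $\|\xi_1\|_{2,1}<\infty$. There are numbers $p_1,\dots,p_n\ge0$, depending only on the law of $\xi$, such that*
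$$\sum_{k=1}^np_k=E\max_j|\xi_j|,\qquad \sum_{k=1}^np_k\sqrt k\le\sqrt n\,\|\xi_1\|_{2,1},$$
*and such that, for any fixed $z_1,\dots,z_n$ in a seminormed space,*
$$E\Big\|\sum_{j=1}^n\xi_jz_j\Big\|\le4\sum_{k=1}^np_k\binom nk^{-1}\sum_{\substack{A\subset\{1,\dots,n\}\\|A|=k}}E\Big\|\sum_{j\in A}\varepsilon_jz_j\Big\|. \tag{4.1}$$

**PROOF OF LEMMA 4.1.** Let $q=\lfloor n/2\rfloor$. For a permutation $\pi$ of $\{1,\dots,n\}$ put
$$T_\pi=\sum_{l=1}^q(\xi_{\pi(2l-1)}-\xi_{\pi(2l)})(z_{\pi(2l-1)}-z_{\pi(2l)}).$$
Because $\sum_j\xi_j=0$, the average of $T_\pi$ over all $\pi$ is
$$\frac q{n(n-1)}\sum_{i,j}(\xi_i-\xi_j)(z_i-z_j)=\frac{2q}{n-1}\sum_j\xi_jz_j.$$
Since $2q\ge n-1$, it follows that $E\|\sum_j\xi_jz_j\|\le\max_\pi E\|T_\pi\|$.

Interchanging the two weights in the $l$th pair preserves the law of $\xi$ and reverses the sign of the $l$th term of $T_\pi$. We may therefore multiply the terms by independent signs $\varepsilon_l$ without changing the law of $T_\pi$. Expanding the products then gives four sums of the form $\pm\sum_l\varepsilon_l\xi_{i_l}z_{j_l}$, where the $i_l$ are distinct and the $j_l$ are distinct.

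By exchangeability, each of these has the law of $\sum_{j\in J}\varepsilon_j|\xi_j|z_j$, with $J=\{j_1,\dots,j_q\}$. Adding the terms with $j\notin J$ cannot decrease the expected seminorm, by Jensen's inequality. Hence
$$E\Big\|\sum_j\xi_jz_j\Big\|\le4E\Big\|\sum_j\varepsilon_j|\xi_j|z_j\Big\|. \tag{4.2}$$

Now let $A_t=\{j:|\xi_j|>t\}$, so that
$$\sum_j\varepsilon_j|\xi_j|z_j=\int_0^\infty\sum_{j\in A_t}\varepsilon_jz_j\,dt.$$
Given $|A_t|=k$, the set $A_t$ is uniform among the sets of size $k$. The triangle inequality thus gives (4.1) with $p_k=\int_0^\infty\Pr(|A_t|=k)\,dt$. Finally,
$$\sum_kp_k=\int_0^\infty\Pr(A_t\ne\emptyset)\,dt=E\max_j|\xi_j|$$
and
$$\sum_kp_k\sqrt k=\int_0^\infty E\sqrt{|A_t|}\,dt\le\int_0^\infty\sqrt{n\Pr(|\xi_1|>t)}\,dt.\qquad\square$$

We next consider the Rademacher averages in (4.1) as functions of the data. Fix a seminorm $\|\cdot\|$ on $l^\infty(\mathcal F)$ for which $\zeta_j\equiv\|Z_j\|^*$ is integrable. For finitely supported rational sequences $a$ and finite sets $A\subset\mathbb N$, define
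$$\nu(a)=E_\varepsilon\Big\|\sum_j\varepsilon_ja_jZ_j\Big\|^*,\qquad R(A)=\nu(1_A),\qquad R_n=R(\{1,\dots,n\}).$$
The cover is taken separately for each choice of signs.

There are only countably many $a$. So by F2, outside one null set, $\nu$ is subadditive, absolutely homogeneous over $\mathbb Q$, invariant under sign changes of the coordinates, and at most $\sum_j|a_j|\zeta_j$. It extends by continuity to a sign-invariant seminorm on each $\mathbb R^n$. If $A\subset B$, then $1_A$ is the midpoint of $1_B$ and $1_A-1_{B\setminus A}$, and therefore
$$R(A)\le R(B). \tag{4.3}$$
Also by F2, $R(A)$ is a.s. a symmetric measurable function of $(X_j)_{j\in A}$, and this function depends only on $|A|$. In particular,
$$\binom nk^{-1}\sum_{\substack{A\subset\{1,\dots,n\}\\|A|=k}}R(A)=E(R_k\mid\mathcal S_n)\quad\text{a.s.},\qquad k\le n. \tag{4.4}$$

The next lemma is the main step. For bounded summands, concentration of $R_n$ follows from its self-bounding property and the entropy method [Boucheron, Lugosi and Massart (2003)]. Maillard and Saumard (2026) extend this to exchangeable bootstraps of bounded classes. We need unbounded summands, but can afford to lose a constant factor in the mean.

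We use the double sample of Vapnik and Chervonenkis (1971), combined with Jensen's inequality as in Panchenko (2003). Where Panchenko applies Talagrand's convex distance inequality, one linear minorant will suffice. Such minorants are familiar from the theory of fractionally subadditive set functions; see Vondrák (2010).

**LEMMA 4.2.** *If $E\zeta_1<\infty$, then for all $n\ge1$ and $t>0$,*
$$E(R_n-4ER_n-t)_+\le2n\,E\big[\zeta_1e^{-t/(2\zeta_1)}\big],$$
*where the integrand on the right is $0$ when $\zeta_1=0$.*

**PROOF OF LEMMA 4.2.** Take fresh independent signs $\sigma_1,\dots,\sigma_n$. Let $B$ contain one index from each pair $\{j,n+j\}$, namely $j$ if $\sigma_j=-1$ and $n+j$ otherwise. Let $B'=\{1,\dots,2n\}\setminus B$. For each value of $\sigma$, the variables $R(B)$ and $R(B')$ are independent copies of $R_n$. By Jensen's inequality and (4.3),
$$E(R_n-4ER_n-t)_+\le E(R(B')-4R(B)-t)_+\le E(R_{2n}-4R(B)-t)_+. \tag{4.5}$$

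Fix the data and put $K=\max_{j\le2n}\zeta_j$. We claim that
$$E_\sigma(R_{2n}-4R(B)-t)_+\le Ke^{-t/(2K)}. \tag{4.6}$$
This is trivial if $K=0$, so suppose $K>0$. By the Hahn–Banach theorem there is $b\in\mathbb R^{2n}$ with
$$\sum_jb_j=R_{2n},\qquad \sum_ja_jb_j\le\nu(a)\quad\text{for all }a\in\mathbb R^{2n}.$$
Taking for $a$ a vector of signs gives $\sum_j|b_j|\le R_{2n}$, so all $b_j\ge0$. Taking a coordinate vector gives $b_j\le K$. Taking $a=1_B$ gives
$$R(B)\ge\sum_{j\in B}b_j=\frac{R_{2n}-T}2,\qquad\text{where } T=\sum_{j=1}^n\sigma_j(b_j-b_{n+j}).$$
Thus $R_{2n}-4R(B)\le2T-R_{2n}$. Moreover,
$$\sum_{j=1}^n(b_j-b_{n+j})^2\le\sum_{j=1}^{2n}b_j^2\le KR_{2n},$$
so $\cosh u\le e^{u^2/2}$ yields $E_\sigma e^{T/K}\le e^{R_{2n}/(2K)}$. Since $y_+\le Ke^{y/(2K)}$ for all real $y$,
$$E_\sigma(2T-R_{2n}-t)_+\le Ke^{-(R_{2n}+t)/(2K)}E_\sigma e^{T/K}\le Ke^{-t/(2K)}.$$
This proves (4.6). The vector $b$ does not appear in (4.6), so it need not be chosen measurably.

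The right side of (4.6) is at most $\sum_{j\le2n}\zeta_je^{-t/(2\zeta_j)}$. Integrate over the data and use (4.5). $\square$

Summing over a geometric sequence of sample sizes gives an integrated version of the Ledoux–Talagrand–Zinn bound [Ledoux and Talagrand (1988)]. This is the only step that needs the second moment of the envelope.

**COROLLARY 4.1.** *Let $V_l=\sup_{k\ge l}R_k/\sqrt k$ and $\gamma=\limsup_nER_n/\sqrt n$. If $E\zeta_1^2<\infty$, then $\lim_{l\to\infty}EV_l\le8\gamma$.*

**PROOF OF COROLLARY 4.1.** Fix $\eta>0$ and put $U_n=n^{-1/2}(R_n-4ER_n-2\eta\sqrt n)_+$. For $s>0$,
$$\sum_{i\ge0}2^ie^{-s2^i}\le2\int_0^\infty e^{-su}\,du=\frac2s.$$
Hence Lemma 4.2 gives
$$\sum_{i\ge0}EU_{4^i}\le2E\Big[\zeta_1\sum_{i\ge0}2^ie^{-\eta2^i/\zeta_1}\Big]\le\frac{4E\zeta_1^2}\eta<\infty.$$
If $n$ is the least power of 4 with $n\ge k$, then by (4.3),
$$\frac{R_k}{\sqrt k}\le\frac{2R_n}{\sqrt n}\le\frac{8ER_n}{\sqrt n}+4\eta+2U_n.$$
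Consequently
$$EV_l\le8\sup_{n\ge l}\frac{ER_n}{\sqrt n}+4\eta+2\sum_{i:\,4^i\ge l}EU_{4^i}.$$
Let $l\to\infty$ and then $\eta\to0$. $\square$

The last lemma handles the marginals. Comparison with an independent sample through order statistics is Hájek's (1961) idea, and the $L_2$ distance between quantile functions was used for the bootstrap by Bickel and Freedman (1981). The argument is short in our setting because the empirical law of the data converges.

**LEMMA 4.3.** *Let $(\xi_{nj})$ have exchangeable rows with sum zero and satisfy (2.2). Let $a_1,a_2,\dots$ be real numbers such that $n^{-1}\sum_{j\le n}\delta_{a_j}$ converges, weakly and in second moment, to a law $\mu$ with variance $s^2<\infty$. Then*
$$\frac1{\sqrt n}\sum_{j=1}^n\xi_{nj}a_j\Rightarrow N(0,c^2s^2).$$

**PROOF OF LEMMA 4.3.** Let $Y_1,Y_2,\dots$ be iid with law $\mu$, independent of the weights. Write $a_{(j)}$ and $Y_{(j)}$ for the increasing rearrangements of the first $n$ terms.

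The empirical quantile functions of the $a_j$ converge almost everywhere to the quantile function of $\mu$. Their $L_2(0,1)$ norms converge to its norm, so the convergence holds in $L_2(0,1)$. By the strong law, the same is true a.s. for the $Y_j$. Therefore
$$e_n\equiv\frac1n\sum_{j=1}^n(a_{(j)}-Y_{(j)})^2\to0\quad\text{a.s.}$$
Exchangeability and the zero sum give $E\xi_{ni}\xi_{nj}=-E\xi_{n1}^2/(n-1)$ for $i\ne j$. Hence, for $n\ge2$,
$$E\bigg[\Big(\frac1{\sqrt n}\sum_j\xi_{nj}(a_{(j)}-Y_{(j)})\Big)^2\,\bigg|\,Y\bigg]\le\frac n{n-1}\,e_nE\xi_{n1}^2\le2M^2e_n\to0\quad\text{a.s.}$$
So the normalized sum on the left tends to zero in probability. By exchangeability, sorting changes neither the law of $\sum_j\xi_{nj}a_j$ nor that of $\sum_j\xi_{nj}Y_j$. It thus suffices to find the limit law of
$$n^{-1/2}\sum_j\xi_{nj}Y_j=n^{-1/2}\sum_j\xi_{nj}(Y_j-EY_1).$$

The characteristic function $\varphi$ of $Y_1-EY_1$ satisfies $\log\varphi(u)=-s^2u^2/2+o(u^2)$ as $u\to0$. By the last two conditions in (2.2),
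$$\prod_{j=1}^n\varphi(u\xi_{nj}/\sqrt n)\to e^{-c^2s^2u^2/2}\quad\text{in probability}$$
for each $u$. Taking expectations, by bounded convergence, completes the proof. $\square$

## 5. Proofs for Sections 2 and 3

**PROOF OF THEOREM 2.1.** We first check (2.2) for $\xi_{nj}=W_{nj}-1$. Its third condition is A5, and its first follows from A3 because $|\xi_{nj}|\le W_{nj}\vee1$. For the second, let $\eta>0$ and note that
$$\frac{E\max_jW_{nj}}{\sqrt n}\le\eta+\sqrt n\int_{\eta\sqrt n}^\infty\Pr(W_{n1}>t)\,dt\le\eta+\frac1\eta\sup_{t\ge\eta\sqrt n}t^2\Pr(W_{n1}\ge t).$$
The supremum tends to zero by A4, so $\beta_n\to0$.

Let $\delta$ run through a fixed sequence decreasing to zero. By F1 there are maps $\Pi_\delta:\mathcal F\to\mathcal F$ with finite range such that $\rho_P(f,\Pi_\delta f)<\delta$. Let $D_n(\delta)$ be the bounded Lipschitz distance, for the maximum norm, between the laws of the restrictions of $\hat{\mathbb X}_n^\omega$ and $cG_P$ to $\Pi_\delta\mathcal F$. It is measurable in $\omega$, being a continuous function of finitely many values $f(X_j)$.

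Since $\|z-z\circ\Pi_\delta\|_{\mathcal F}\le\|z\|_\delta$,
$$d_n(\omega)\le D_n(\delta)+E\|\hat{\mathbb X}_n^\omega\|_\delta+E\min(2,c\|G_P\|_\delta). \tag{5.1}$$
The last term tends to zero with $\delta$, by uniform continuity of the paths of $G_P$.

For the middle term, use the notation of Section 4 with $\|\cdot\|=\|\cdot\|_\delta$. Here $E\zeta_1<\infty$ by F1. Let $p_{nk}$ be the numbers that Lemma 4.1 assigns to the $n$th row of weights. That lemma with $z_j=Z_j^\omega$, together with (4.4), gives for $n\ge2$ the measurable majorant
$$E\|\hat{\mathbb X}_n^\omega\|_\delta\le\Delta_n(\delta)\equiv\frac4{\sqrt n}\sum_{k=1}^np_{nk}E(R_k\mid\mathcal S_n)\quad\text{a.s.} \tag{5.2}$$
The theorem is now reduced to two statements.

- **C1.** $D_n(\delta)\to0$ a.s. for each $\delta$.
- **C2.** $\lim_{\delta\downarrow0}\limsup_n\Delta_n(\delta)=0$ a.s.

**PROOF OF C1** (Finite-dimensional convergence). There are countably many rational linear combinations $g$ of the functions in $\Pi_\delta\mathcal F$. By the strong law, outside one null set, all the sequences $a_j=g(X_j^\omega)$ satisfy the hypothesis of Lemma 4.3. For such $\omega$,
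$$\hat{\mathbb X}_n^\omega(g)\Rightarrow N(0,c^2\operatorname{Var}_Pg)$$
for every such $g$. The vectors $(\hat{\mathbb X}_n^\omega(f):f\in\Pi_\delta\mathcal F)$ are then tight. Each limit point has the required Gaussian characteristic function at rational arguments, and hence everywhere. $\square$

**PROOF OF C2** (Asymptotic equicontinuity). Separating the positive from the negative signs gives
$$ER_n\le2\max_{k\le n}E^*\|Z_1+\dots+Z_k\|_\delta.$$
Hence, by F1,
$$\gamma(\delta)\equiv\limsup_n\frac{ER_n}{\sqrt n}\le2\limsup_nE^*\|\mathbb X_n\|_\delta\to0\quad\text{as }\delta\downarrow0. \tag{5.3}$$
Fix $\delta$ with $\gamma(\delta)<\infty$. Since $\zeta_1\le2F(X_1)+2PF$ and $PF^2<\infty$, Corollary 4.1 applies. In particular, $V_l$ is integrable for large $l$.

By (4.3), $R_k\le R_l+\sqrt k\,V_l$ for all $k$ and $l$. Insert this in (5.2) and use the two properties of the $p_{nk}$ to obtain
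$$\Delta_n(\delta)\le4\beta_nE(R_l\mid\mathcal S_n)+4M\,E(V_l\mid\mathcal S_n)\quad\text{a.s.}$$
By F3, the right side converges a.s. to $4M\,EV_l$. Letting $l\to\infty$ gives
$$\limsup_n\Delta_n(\delta)\le32M\gamma(\delta)\quad\text{a.s.}$$
With (5.3), this proves C2 and Theorem 2.1. None of the countably many null sets discarded above depends on the weights, which justifies the last assertion of Remark 2.1. $\square$

**PROOF OF THEOREM 2.2.** The condition $PF^2<\infty$ was not used for (5.1)–(5.3) or C1. By (4.3),
$$ER_k\le ER_l+\sqrt k\,\sup_{i\ge l}\frac{ER_i}{\sqrt i}$$
for all $k$ and $l$. Taking expectations in the definition of $\Delta_n(\delta)$ therefore gives
$$E\Delta_n(\delta)\le4\beta_nER_l+4M\sup_{i\ge l}\frac{ER_i}{\sqrt i}.$$
Thus $\limsup_nE\Delta_n(\delta)\le4M\gamma(\delta)$. The theorem follows from (5.1)–(5.3), C1 and Markov's inequality. $\square$

**EXAMPLE 3.2** (Verification of (2.2)). The moments of the binomial law give
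$$E|\xi_{n1}|\le a\equiv\min(1,2\sqrt\lambda),\qquad E\xi_{n1}^4\le b\equiv3+1/\lambda,$$
and $a^2b\le7$. By Markov's inequality, with $u=(b/a)^{1/3}$,
$$\|\xi_{n1}\|_{2,1}\le\int_0^u\sqrt{a/t}\,dt+\int_u^\infty\frac{\sqrt b}{t^2}\,dt=3(a^2b)^{1/6}\le3\cdot7^{1/6}.$$
Next,
$$\beta_n\le n^{-1/2}(nb)^{1/4}=(3/n+1/m)^{1/4}\to0.$$
Finally, $n^{-1}\sum_j\xi_{nj}^2=1-\lambda+2C/m$, where $C$ counts the pairs of draws that give the same index. This $C$ is a sum of $\binom m2$ pairwise independent Bernoulli$(1/n)$ variables. So $n^{-1}\sum_j\xi_{nj}^2$ has mean $1-1/n$ and variance at most $2/n$, and it tends to 1 in probability.

**PROOF OF COROLLARY 2.1.** By Example 3.2 and Remark 2.1, both assertions hold along every sequence $m(n)\to\infty$. In the second assertion the null set does not depend on the sequence. A failure of the double limit would occur along pairs $(m_k,n_k)$ with $m_k\to\infty$ and $n_k$ strictly increasing. Setting $m(n_k)=m_k$, and $m(n)=n$ for all other $n$, gives a contradiction. $\square$
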